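# Generically Optimal ε-Nash Rates for Finite-Order Affine Strategies in Mean-field LQG Games with Partial Observation

Claude

*Autonomous unpublished manuscript*

**Abstract.** In the scalar finite-horizon game of Huang and Wang, each of $N$ agents sees the common noise and a private noisy measurement that mixes its own state with the state-average. We ask how small the Nash error can be for affine strategies with $d$ privately driven filter states. Deviations may be nonlinear, but use the same information. First, for all bounded coefficients with nonnegative state weights and a uniformly positive control weight, we construct such strategies with error $O(N^{-2\lceil d/2\rceil})$. Second, for almost all constant coefficients and every fixed $d\ge1$, no profile of such strategies with bounded control energy has a better rate. The profile may be asymmetric, and its gains may depend on time and on $N$. Third, we give an explicit game in which this lower bound holds for every $d$ and every horizon, with no energy restriction.

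## 1. Introduction

Mean-field games [10, 13] replace a large-population system by a limiting control problem, and the resulting strategies are judged by their Nash error $\epsilon$. Noisy observations were brought into this theory in [9]. Huang and Wang [8] considered two information structures with common noise. In the first, an agent sees its own Brownian motion, and they proved $\epsilon=O(N^{-1/2})$. In the second, it sees the common noise and a sensor that reads both its state and the state-average. For this case they proposed strategies with one privately driven filter state and stated the analogous $\epsilon$-Nash property. Later work on partial observation includes [3, 4], and the rate in [4] is again $O(N^{-1/2})$. Better results are known without observation noise. Huang and Yang [11] obtained $O(N^{-1})$, against a larger class of deviations. Wang, Zhang, Fu and Liang [18] obtained exact decentralized equilibria when each agent's information is generated by its own initial state and noise.

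This paper determines how far the rate can be improved in the second structure of [8]. There, the other agents' estimates enter each agent's measurement through the state-average. This creates the regress of forecasts described by Townsend [16]. We show that, generically, the least Nash error of affine strategies with $d$ private filter states and bounded control energy is of exact order
$$N^{-2\lceil d/2\rceil}.$$
So one state gives $N^{-2}$, a second state does not change the exponent, a third gives $N^{-4}$, and so on. Every polynomial rate is attainable, and we obtain the least number of states that attains it. The lower bound concerns affine strategies and fixed $d$. We make no claim about nonlinear controllers with $d$ states.

The closest work in method is that of Guan, Shames and Summers [6, 7]. For two-player zero-sum games they iterate best responses of growing order, observe numerically that the Hankel singular values decay, and give upper estimates for low-rank approximation. Our construction is the same iteration in a large population. Truncated belief hierarchies also appear in [15], the failure of finite-state representations under endogenous information in [12], and equilibria as fixed points of impulse responses in [1]. The Youla parametrization [19] and the Hankel rank argument of model reduction (see [5]) are classical. What we add is the exact size in $N$ of each Hankel singular value, and its conversion into matching upper and lower bounds on the Nash error. We know of no earlier bounds of this kind for large populations.

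Section 2 formulates the problem and constructs the strategies. Section 3 bounds their Nash error. Section 4 proves the lower bound. Three longer proofs are in the Appendix.

## 2. Mean-Field LQG Games with Finite-Order Filters

Fix $T>0$ and $N\ge2$, and put $\delta=1/N$ and $\rho=1-\delta$. Let $W,W_i,V_i$ $(1\le i\le N)$ be independent Brownian motions. Write $\mathcal F^w_t$ for the filtration of $W$, and $L^2_W$ for the square-integrable processes adapted to it.

Let $\mathcal V$ be the space of square-integrable kernels on $\{0\le s\le t\le T\}$, viewed as Volterra operators on $L^2(0,T)$. The Hilbert–Schmidt norm is $\|\cdot\|$, and $(K\dot y)(t)$ means $\int_0^tK(t,s)\,dy(s)$. A prime denotes transposition, $e_1$ is the first coordinate vector, and $\Phi_F$ is the transition matrix of $F(\cdot)$.

As in [8, Section 4], agent $\mathcal A_i$ has state, observation and cost
$$dx_i=[Ax_i+Bu_i+\alpha x^{(N)}+m]dt+\sigma dW_i+\tilde\sigma dW,\qquad x_i(0)=x,$$
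$$dy_i=[Hx_i+\tilde Hx^{(N)}+h]dt+dV_i,\qquad y_i(0)=0,$$
$$\mathcal J_i=\mathbb E\Big[\int_0^T\big(Q(x_i-x^{(N)})^2+Ru_i^2\big)dt+Gx_i(T)^2\Big],$$
where $x^{(N)}=\delta\sum_jx_j$. Our standing assumption is:

**(H)** $A,B,m,\sigma,\tilde\sigma,H,\tilde H,h,Q,R\in L^\infty(0,T;\mathbb R)$, $\ x,\alpha\in\mathbb R$, $\ Q,G\ge0$, and $R\ge R_0>0$.

**Definition 2.1.** A strategy of $\mathcal A_i$ is a progressively measurable functional of $(y_i,W)$. It is *affine* if $u_i=v_i+K_i\dot y_i$ with $v_i\in L^2_W$ and $K_i\in\mathcal V$. It has *order at most $d$* if
$$u_i=v_i+U\xi,\qquad d\xi=F\xi\,dt+L\,dy_i,\qquad \xi(0)=0\in\mathbb R^d,$$
for deterministic $F\in L^1$ and $L,U\in L^2$. In that case $K_i(t,s)=U(t)\Phi_F(t,s)L(s)$.

Only states driven by $y_i$ are counted. The common noise may be processed freely.

**Definition 2.2.** The *Nash error* of an affine profile $u$ is
$$\epsilon(u)=\max_i\Big[\mathcal J_i(u_i,u_{-i})-\inf_{\tilde u_i}\mathcal J_i(\tilde u_i,u_{-i})\Big].$$
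The other agents keep their strategies and apply them to their actual observations. The infimum is over all strategies, affine or not, for which the closed loop has a solution adapted to the Brownian motions with $\mathbb E\int_0^T\tilde u_i^2dt<\infty$.

**Problem (FO).** Let $\epsilon_N(d,M)$ be the infimum of $\epsilon(u)$ over profiles in which every agent has order at most $d$ and energy $\mathbb E\int_0^Tu_i^2dt\le M$. Find its order as $N\to\infty$.

We now construct the candidate strategies. Let
$$\dot P=2AP+\sigma^2-H^2P^2,\quad P(0)=0,\qquad -\dot\pi=2A\pi+Q-B^2R^{-1}\pi^2,\quad \pi(T)=G.$$
Since $W$ is observed, our equation for $P$ has no $\tilde\sigma^2$ term, unlike the one in [8]. Put $\ell=PH$ and $\kappa=B^2\pi/R$. The LQG controller of an isolated agent is
$$(F_0,L_0,U_0)=(A-\kappa-\ell H,\ \ell,\ -B\pi/R).$$

Suppose for the moment that $x,m,h,\tilde\sigma$ vanish. Let every $\mathcal A_j$, $j\ne i$, use a controller $(F_{k-1},L_{k-1},U_{k-1})$ of dimension $2k-1$, with state $\xi_j$ and $v_j=0$. Set
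$$X=\Big(x_i,\ \sum_{j\ne i}x_j,\ \sum_{j\ne i}\xi_j\Big)\in\mathbb R^{2k+1}.$$
Then $X$ has drift $\mathbf A_kX+Be_1u_i$, and its noise is independent of $V_i$ with covariance rate $\mathbf S$. Moreover $dy_i=\mathbf HX\,dt+dV_i$ and $x_i-x^{(N)}=\mathbf DX$. Here
$$\mathbf A_k=\begin{pmatrix}A+\delta\alpha&\delta\alpha&0\\ \rho\alpha&A+\rho\alpha&BU_{k-1}\\ \rho\tilde HL_{k-1}&(H+\rho\tilde H)L_{k-1}&F_{k-1}\end{pmatrix},$$
$$\mathbf H=(H+\delta\tilde H,\ \delta\tilde H,\ 0),\qquad \mathbf D=(\rho,\ -\delta,\ 0),$$
$$\mathbf S=\operatorname{diag}\big(\sigma^2,\ (N-1)\sigma^2,\ (N-1)L_{k-1}L_{k-1}'\big).$$

By the separation theorem [2], the best response of $\mathcal A_i$ is the controller
$$L_k=\mathbf P\mathbf H',\qquad U_k=-R^{-1}Be_1'\boldsymbol\pi,\qquad F_k=\mathbf A_k+Be_1U_k-L_k\mathbf H,\tag{2.1}$$
where
$$\dot{\mathbf P}=\mathbf A_k\mathbf P+\mathbf P\mathbf A_k'+\mathbf S-\mathbf P\mathbf H'\mathbf H\mathbf P,\qquad \mathbf P(0)=0,\tag{2.2}$$
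$$-\dot{\boldsymbol\pi}=\mathbf A_k'\boldsymbol\pi+\boldsymbol\pi\mathbf A_k+Q\mathbf D'\mathbf D-B^2R^{-1}\boldsymbol\pi e_1e_1'\boldsymbol\pi,\qquad \boldsymbol\pi(T)=Ge_1e_1'.\tag{2.3}$$
These are standard Riccati equations with nonnegative data, so they are solvable on $[0,T]$. This defines $(F_k,L_k,U_k)$ for all $k$. Its kernel is denoted by $K^k$.

For general $x,m,h,\tilde\sigma$ we add one state $x_0$, driven by $W$. Put
$$\beta(t)=e_1'\Phi_{\mathbf A_{k+1}}(T,t)e_1,\qquad \phi(t)=e^{\int_t^T(A+\alpha)},\qquad q(t)=1+G\int_t^T\phi\beta B^2R^{-1}ds.$$
Lemma 3.3 shows that $q\ge\frac12$ for large $N$. Define
$$\begin{aligned}&dx_0=[(A+\alpha)x_0+Bu_0+m]dt+\tilde\sigma dW,\qquad x_0(0)=x,\\ &u_0=-GR^{-1}B\beta\mu,\qquad \mu(t)=\frac1{q(t)}\Big(\phi(t)x_0(t)+\int_t^T\phi m\,ds\Big).\end{aligned}\tag{2.4}$$
The profile $u^k$, of order at most $2k+1$, is
$$u_i^k=u_0+K^k\big(\dot y_i-(H+\tilde H)x_0-h\big).\tag{2.5}$$

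## 3. ε-Nash Equilibria for Problem (FO)

**Theorem 3.1.** *Under (H) there are constants $C,N_0,M_0$ with the following property. For all $k\ge0$ and $N\ge N_0$, the profile $u^k$ is well defined, its energies are at most $M_0$, and*
$$\epsilon(u^k)\le(C/N)^{2k+2}.$$

We begin by describing an arbitrary affine profile in operator form. For $K\in\mathcal V$ one has $\|K^{n+2}\|\le\|K\|^{n+2}/\sqrt{n!}$ for its powers [17, Chapter 1]. With the resolvent identity, this shows that $K\mapsto(I-K)^{-1}-I$ is bounded and Lipschitz on bounded subsets of $\mathcal V$. We use this fact repeatedly.

Let $S,S_\alpha\in\mathcal V$ have kernels $e^{\int_s^tA}$ and $e^{\int_s^t(A+\alpha)}$. Let $x^\circ\in L^2_W$ solve the first equation of (2.4) with $u_0=0$. Put
$$z=x^{(N)}-x^\circ,\qquad n_j=HS\sigma\dot W_j+\dot V_j,\qquad D=\tilde H+\alpha HS.$$
Variation of constants gives
$$\begin{aligned}z&=\delta\sum_jS_\alpha(Bu_j+\sigma\dot W_j),\qquad x_j=x^\circ+S(Bu_j+\sigma\dot W_j+\alpha z),\\ \dot y_j&=(H+\tilde H)x^\circ+h+HSBu_j+n_j+Dz.\end{aligned}\tag{3.1}$$
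Thus the affine strategies are exactly those of the form
$$u_j=w_j+Y_j(n_j+Dz),\qquad w_j\in L^2_W,\quad Y_j\in\mathcal V,$$
where
$$Y_j=(I-K_jHSB)^{-1}K_j,\qquad K_j=(I+Y_jHSB)^{-1}Y_j.\tag{3.2}$$
The closed loop is then a linear Volterra equation for $z$, so it has a unique solution.

We call $Y_j$ the *parameter* of the strategy and set $|Y|=\max_j\|Y_j\|$. The parameter of $K^k$ is $Y^k$. The same symbol denotes the profile $(Y^k,\dots,Y^k)$.

Fix $i$ and affine strategies for the other agents. For any control $u_i$, solving for $z$ gives $z=\bar z+\delta\Gamma Bu_i+\tilde z$, where $\bar z\in L^2_W$ does not depend on $u_i$ and
$$\Gamma=\Big(I-\delta\sum_{j\ne i}S_\alpha BY_jD\Big)^{-1}S_\alpha,\qquad \tilde z=\delta\Gamma\sigma\dot W_i+\delta\sum_{j\ne i}\Gamma(BY_jn_j+\sigma\dot W_j).\tag{3.3}$$
Define the control-free observation $o$ by $\dot o=n_i+D\tilde z$ and $o(0)=0$. It is independent of $W$, and $o-V_i$ is independent of $V_i$. The affine strategies of $\mathcal A_i$ correspond one-to-one to the controls $u_i=\bar u_i+Z_i\dot o$ with $\bar u_i\in L^2_W$ and $Z_i\in\mathcal V$. The kernels are related by
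$$Z_i=(I-\delta Y_iD\Gamma B)^{-1}Y_i,\qquad Y_i=(I+\delta Z_iD\Gamma B)^{-1}Z_i.\tag{3.4}$$

Finally, $\mathcal J_i=\mathbb E|\eta|^2$, where
$$\eta=\big(Q^{1/2}(x_i-x^{(N)}),\ R^{1/2}u_i,\ G^{1/2}x_i(T)\big)\in L^2\oplus L^2\oplus\mathbb R.$$
With $\omega_j=(W_j,V_j)$, equations (3.1) and (3.3) give
$$\eta=\bar\eta+\mathcal Eu_i+\sum_j\mathcal E_j\dot\omega_j,\qquad \dot o=\sum_j\mathcal N_j\dot\omega_j.\tag{3.5}$$
Here $\bar\eta$ is $\mathcal F^w_T$-measurable. The operators are deterministic and bounded, and they depend on the profile only through $Y_{-i}$. The $\mathcal E_j$ are Hilbert–Schmidt.

**Lemma 3.1.** *Against affine strategies, $\mathcal A_i$ has an affine best response. Its parameter $\mathcal B_i(Y)$ depends on the profile only through $Y_{-i}$, and does not depend on $x,m,h,\tilde\sigma$. For each $r$ there is $C_r\ge1$, independent of $N$, such that for $|Y|,|\tilde Y|\le r$,*
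$$|\mathcal B(Y)-Y^0|\le C_r\delta,\qquad |\mathcal B(Y)-\mathcal B(\tilde Y)|\le C_r\delta\,|Y-\tilde Y|.\tag{3.6}$$
*The largest gain of $\mathcal A_i$ from deviating is $\bar g_i+g_i$, where*
$$\bar g_i=\mathbb E|\bar\eta+\mathcal E\bar u_i|^2-\min_{v\in L^2_W}\mathbb E|\bar\eta+\mathcal Ev|^2\ge0,$$
$$C_r^{-1}\|Y_i-\mathcal B_i(Y)\|^2\le g_i\le C_r\|Y_i-\mathcal B_i(Y)\|^2.\tag{3.7}$$

The proof is in Appendix A. Set $r_0=\|Y^0\|+1$ and $C_0=C_{r_0}$.

**Lemma 3.2.** *Let $N\ge2C_0$. Then $|Y^k|\le r_0$ for all $k$, and $Y^k$ converges to a fixed point $Y^*$ of $\mathcal B$. Moreover,*
$$|Y^k-\mathcal B(Y^k)|\le(C_0\delta)^{k+1},\qquad |Y^k-Y^*|\le2(C_0\delta)^{k+1}.$$

*Proof.* By construction, $Y^{k+1}=\mathcal B(Y^k)$. By (3.6), $\mathcal B$ maps the ball $|Y|\le r_0$ into itself with Lipschitz constant $C_0\delta\le\frac12$, and $|Y^1-Y^0|\le C_0\delta$. The contraction principle gives the rest. □

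**Lemma 3.3.** *There are $N_0$ and $M_0$, independent of $k$, such that for $N\ge N_0$ we have $q\ge\frac12$, and the profile $u^k$ has $\bar g_i=0$ and energies at most $M_0$.*

*Proof.* The number $\beta(t)$ is the response of $x_i(T)$ to a unit impulse in $x_i$ at time $t$, when the other agents use $K^k$. By (3.1) and (3.3),
$$\beta(t)=S(T,t)+\delta\alpha\int_t^TS(T,s)\Gamma(s,t)\,ds.$$
By Lemma 3.2, $\beta$ is within $O(\delta)$ in $L^2$ of the positive function $S(T,\cdot)$, uniformly in $k$. Hence $q\ge1-O(\delta)$.

Equation (2.4) gives
$$d(q\mu)=\phi Bu_0\,dt+\phi\tilde\sigma\,dW=\dot q\mu\,dt+\phi\tilde\sigma\,dW.$$
So $d\mu=q^{-1}\phi\tilde\sigma\,dW$. Since $\mu(T)=x_0(T)$, we get $\mu(t)=\mathbb E[x_0(T)\mid\mathcal F^w_t]$.

Under (2.5), uniqueness for the closed loop gives $\mathbb E[x_j\mid\mathcal F^w_T]=x_0$ and $\bar u_j=u_0$ for all $j$. Therefore
$$\bar\eta+\mathcal E\bar u_i=\big(0,\ R^{1/2}u_0,\ G^{1/2}x_0(T)\big).$$
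The first-order condition for $\bar g_i=0$ is thus
$$Ru_0(t)+GB\beta(t)\,\mathbb E[x_0(T)\mid\mathcal F^w_t]=0,$$
which holds by (2.4). Finally, $u_i=u_0+Z_i\dot o$. The first term has bounded energy by the bounds on $\beta$ and $\mu$. The second has bounded energy by (3.3), (3.4) and $|Y^k|\le r_0$. □

*Proof of Theorem 3.1.* The three lemmas give $\epsilon(u^k)=\max_ig_i\le C_0(C_0\delta)^{2k+2}$. □

## 4. Lower Bounds for Problem (FO)

Write $\theta=(A,B,\alpha,\sigma,H,\tilde H,Q,R,G)$. Let $\theta^*$ be the choice
$$A=B=H=\tilde H=R=1,\qquad \sigma=\sqrt3,\qquad G=2,\qquad \alpha=Q=0.$$
In this game the agents are coupled only through the sensor.

**Theorem 4.1.** *Fix $T>0$, assume (H), and let $\theta$ be constant in time. There is a Lebesgue-null set of values of $\theta$, not containing $\theta^*$, outside which the following holds. For every $d\ge1$ and $M\in[M_0,\infty)$ there are $c,C,N_1>0$ such that*
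$$cN^{-2\lceil d/2\rceil}\le\epsilon_N(d,M)\le CN^{-2\lceil d/2\rceil}\qquad(N\ge N_1).$$
*For $\theta=\theta^*$ this also holds with $M=\infty$.*

The proof uses two limits of the same controller. The states in (2.1) estimate iterated sums over the other agents, and these coordinates are suited to controllability. Iterated averages are suited to observability. We pass from sums to averages by the matrices $\Delta_0=1$ and
$$\Delta_k=\operatorname{diag}(1,\delta,\delta\Delta_{k-1})=\operatorname{diag}(1,\delta,\delta,\delta^2,\delta^2,\dots,\delta^k,\delta^k).$$

**Lemma 4.1.** *Assume (H) and fix $k$. As $N\to\infty$, the following limits exist in $L^\infty(0,T)$:*
$$(F_k,\ L_k,\ U_k)\to(F_k^c,\ L_k^c,\ U_0e_1'),$$
$$(\Delta_kF_k\Delta_k^{-1},\ \Delta_kL_k,\ U_k\Delta_k^{-1})\to(F_k^o,\ \ell e_1,\ U_k^o).$$

Appendix B proves this and gives recursions for the limits. With $\tau=T/2$, define the Gramians
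$$\mathcal W_k^c=\int_0^\tau\Phi_{F_k^c}(\tau,s)L_k^c(s)L_k^c(s)'\Phi_{F_k^c}(\tau,s)'\,ds,$$
$$\mathcal W_k^o=\int_\tau^T\Phi_{F_k^o}(t,\tau)'U_k^o(t)'U_k^o(t)\Phi_{F_k^o}(t,\tau)\,dt.$$
They do not depend on $N$ or on $x,m,h,\tilde\sigma$. We use the condition

**(C$_k$)** $\ \det\mathcal W_k^c\cdot\det\mathcal W_k^o\ne0$.

Definition 2.1 puts no bound on the gains. The next lemma obtains the bound we need from the energy.

**Lemma 4.2.** *Assume (H) and fix $M<\infty$. For large $N$, every affine profile with energies at most $M$ satisfies $|Y|\le\sqrt M+1$.*

*Proof.* The kernel of $u_i$ against $dV_i$ is $Z_i$, so $\|Z_i\|\le\sqrt M$. Let $\|\cdot\|_t$ denote the norm of a kernel restricted to times in $[0,t]$. The function $t\mapsto\max_i\|Y_i\|_t$ is continuous and starts at $0$. Suppose it equals $\sqrt M+1$ at some $t$. Formulas (3.3) and (3.4) are causal, so they hold for the restricted kernels. They give $\|Y_i-Z_i\|_t\le C(M)\delta$ for every $i$. This is a contradiction once $C(M)\delta<1$. □

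**Proposition 4.1.** *Assume (H) and (C$_k$), and fix $M<\infty$. There is $c>0$ such that, for large $N$,*
$$\epsilon(u)\ge cN^{-2k}$$
*for every affine profile with energies at most $M$ in which at least one agent has order at most $2k$. If $\alpha=0$ and $Q\equiv0$, the energy restriction can be dropped.*

*Proof.* For $K\in\mathcal V$, let $\mathfrak H(K):L^2(0,\tau)\to L^2(\tau,T)$ be the operator given by the part of the kernel with $s<\tau<t$. If $K$ has order at most $2k$, then $\mathfrak H(K)$ factors through $\xi(\tau)$, so its rank is at most $2k$.

For $s<\tau<t$,
$$K^k(t,s)=\big[U_k(t)\Delta_k^{-1}\Phi_{\Delta_kF_k\Delta_k^{-1}}(t,\tau)\big]\ \Delta_k\ \big[\Phi_{F_k}(\tau,s)L_k(s)\big].$$
Thus
$$\mathfrak H(K^k)=\mathcal O_N\Delta_k\mathcal C_N,\tag{4.1}$$
with $\mathcal C_N:L^2(0,\tau)\to\mathbb R^{2k+1}$ and $\mathcal O_N:\mathbb R^{2k+1}\to L^2(\tau,T)$. By Lemma 4.1, $\mathcal C_N\mathcal C_N^*\to\mathcal W_k^c$ and $\mathcal O_N^*\mathcal O_N\to\mathcal W_k^o$. By (C$_k$), the $(2k+1)$-st singular value of $\mathfrak H(K^k)$ is at least $c_1\delta^k$ for large $N$. If $\mathcal A_i$ has order at most $2k$, it follows that
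$$\|K_i-K^k\|\ge c_1\delta^k.$$

By Lemmas 3.2 and 4.2, the profiles $Y,Y^k,Y^*$ lie in the ball of radius $r=\max(r_0,\sqrt M+1)$. The map $Y_i\mapsto K_i$ in (3.2) is Lipschitz there, so $\|Y_i-Y^k\|\ge c_2\delta^k$. For large $N$, Lemma 3.2 then gives
$$|Y-Y^*|\ge c_2\delta^k-2(C_0\delta)^{k+1}\ge\tfrac12c_2\delta^k.$$
Since $\mathcal B(Y^*)=Y^*$, estimate (3.6) gives $|Y-\mathcal B(Y)|\ge(1-C_r\delta)|Y-Y^*|$. The claim follows from (3.7).

Now let $\alpha=0$ and $Q\equiv0$. The deviation $\tilde u_i=0$ has a cost $J^\circ$ that does not depend on $N$ or on the other agents. So either $\epsilon(u)>1$, or all energies are at most $(J^\circ+1)/R_0$ and the first part applies. □

**Proposition 4.2.** *For $\theta=\theta^*$, condition (C$_k$) holds for every $k\ge1$ and every $T>0$.*

The proof, in Appendix C, reduces all these conditions to one $3\times3$ determinant.

*Proof of Theorem 4.1.* Write $Q=\hat q^2$ and $G=\hat g^2$, so that the parameters range over the connected open set $\mathbb R^8\times(0,\infty)$. By Appendix B, the limits in Lemma 4.1 are obtained by solving finitely many differential equations in succession. Each is linear or is a standard Riccati equation with nonnegative data, so it is solvable on $[0,T]$ for all parameter values. By induction, their solutions are real-analytic in time and the parameters.

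Hence $\det\mathcal W_k^c\det\mathcal W_k^o$ is real-analytic in the parameters. By Proposition 4.2 it is not identically zero, so its zero set is null. The union of these zero sets over $k\ge1$ is null, and so is its image in the coordinates $\theta$. This image does not contain $\theta^*$.

Let $\theta$ lie outside it and put $k=\lceil d/2\rceil$, so that $2k-1\le d\le2k$. Theorem 3.1, applied to $u^{k-1}$, gives the upper bound. Proposition 4.1 gives the lower bound, including the case $M=\infty$ at $\theta^*$. □

**Remark 4.1.** Let $K^*$ be the kernel with parameter $Y^*$. The proof of Lemma 3.3 applies to it and yields an exact Nash equilibrium. For $\theta$ as in Theorem 4.1, formula (4.1) and Lemma 3.2 show that the $j$-th singular value of $\mathfrak H(K^*)$ has exact order $N^{-\lfloor j/2\rfloor}$ for each fixed $j$.

**Remark 4.2.** Some exceptional set is necessary.

(1) If $\alpha=\tilde H=0$, then $D=0$ and $\mathcal B$ is constant, so $u^1$ is an exact equilibrium. Its last two filter states vanish, because $y_i$ carries no information on the other agents' private noises. Order one therefore suffices, as in the setting of [18].

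(2) If $\tilde H=-H$ and $G=0$, the observation and the cost depend on the states only through $x_i-x^{(N)}$. Then $X$ can be replaced by $(x_i-x^{(N)},\sum_{j\ne i}\xi_j)$, and each best response adds only one state. Theorem 3.1 gives $\epsilon_N(d,M_0)=O(N^{-2d})$.

## 5. Appendix

### Appendix A. Proof of Lemma 3.1

*Step 1: every deviation is adapted to $(o,W)$.* Let $\omega^-$ collect all Brownian motions other than $W$ and $V_i$. We have $do=f\,dt+dV_i$, where $f$ is a square-integrable adapted functional of $\omega^-$. Since $f$ is independent of $V_i$, Girsanov's theorem gives an equivalent measure under which $(o,W,\omega^-)$ is a Brownian motion. This process generates the full filtration.

By (3.1) and (3.3), any deviation satisfies $dy_i=\psi_t(y_i,W)\,dt+do$, with $\psi$ nonanticipative and $\int_0^T\psi^2dt<\infty$ almost surely. A process of diffusion type with almost surely square-integrable drift has a law that is absolutely continuous with respect to Wiener measure, with the Girsanov density [14, Section 7.2]. Apply this to $(y_i,W,\omega^-)$, whose drift is $(\psi,0,0)$. The density involves only the first two coordinates.

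So, under the new measure, $\omega^-$ is independent of $(y_i,W)$, and hence of $(y_i,o,W)$. But $y_i(t)$ is a function of $\omega^-$ and of $(o,W)$ up to time $t$. By the independence, it is almost surely a function of the latter alone. Thus the deviation is adapted to the filtration $\mathcal F^{o,w}_t$ of $(o,W)$.

*Step 2: the best response is affine.* For $u_i=\bar u+Z\dot o$, equation (3.5) gives
$$\mathcal J_i=\mathbb E|\bar\eta+\mathcal E\bar u|^2+\sum_j\|\mathcal EZ\mathcal N_j+\mathcal E_j\|^2.\tag{A.1}$$
Put
$$\mathsf A=\mathcal E^*\mathcal E,\qquad \mathsf C=\sum_j\mathcal N_j\mathcal N_j^*,\qquad \mathsf X=\mathcal E^*\sum_j\mathcal E_j\mathcal N_j^*.$$
We have $\mathsf A\ge R_0I$. Also $\mathsf C\ge I$, because $\dot V_i$ enters $\dot o$ through the identity. So each of the two terms in (A.1) has a unique minimizer. The minimizer $\hat Z$ of the second solves
$$\Pi(\mathsf A\hat Z\mathsf C+\mathsf X)=0,\tag{A.2}$$
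where $\Pi$ is the orthogonal projection of the Hilbert–Schmidt operators onto $\mathcal V$.

At these minimizers, $(\mathcal E^*\eta)(t)$ is a sum of two parts. The first is a function of $W$, and its conditional expectation given $\mathcal F_t^w$ is zero. The second is centered and jointly Gaussian with $(o,W)$. It is uncorrelated with $W$ and, by (A.2), with $o(s)$ for $s\le t$. Hence $\mathbb E[(\mathcal E^*\eta)(t)\mid\mathcal F_t^{o,w}]=0$ for almost every $t$.

By convexity, this affine control is optimal among all $\mathcal F^{o,w}$-adapted controls, and by Step 1 among all deviations. The gain is $\bar g_i+g_i$, with
$$g_i=\|\mathsf A^{1/2}(Z_i-\hat Z)\mathsf C^{1/2}\|^2.\tag{A.3}$$

*Step 3: the estimates.* Write $[\delta]$ for any Hilbert–Schmidt-valued function of $Y$ whose norm and Lipschitz constant on $|Y|\le r$ are at most $C(r)\delta$.

The operator $\Gamma$ is bounded and Lipschitz on this ball, uniformly in $N$. So in $z=\bar z+\delta\Gamma Bu_i+\tilde z$, the coefficient of $u_i$ and the coefficient of each $\dot\omega_j$ are $[\delta]$. The process $z$ enters $\eta$ through a fixed bounded operator, and $\tilde z$ enters $\dot o$ through $D$. Let a superscript $0$ mark the operators of the isolated agent, obtained by deleting these terms. Then
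$$\mathcal E=\mathcal E^0+[\delta],\qquad \mathcal E_i=\mathcal E_i^0+[\delta],\qquad \mathcal N_i=\mathcal N_i^0+[\delta],$$
while $\mathcal E_j$ and $\mathcal N_j$ are $[\delta]$ for $j\ne i$.

In $\mathsf C$ and $\mathsf X$, each of the $N-1$ terms with $j\ne i$ contains two factors $[\delta]$. Hence $\mathsf A,\mathsf C,\mathsf X$ differ by $[\delta]$ from their isolated-agent values.

The operator $Z\mapsto\Pi(\mathsf AZ\mathsf C)$ on $\mathcal V$ is self-adjoint and bounded below by $R_0$. For the isolated agent, the solution of (A.2) is $Y^0$. The resolvent identity therefore gives $\hat Z=Y^0+[\delta]$. By (3.4),
$$\mathcal B_i(Y)=(I+\delta\hat ZD\Gamma B)^{-1}\hat Z=Y^0+[\delta],$$
which is (3.6). Both maps in (3.4) are Lipschitz on bounded sets, uniformly in $N$, so (A.3) gives (3.7). □

### Appendix B. Proof of Lemma 4.1

For $k=0$ the controller does not depend on $N$. Assume the claim for $k-1$.

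*The filter.* Split off the first coordinate:
$$\mathbf A_k=\begin{pmatrix}A+\delta\alpha&\delta\alpha e_1'\\ b^N&\Lambda^N\end{pmatrix},\qquad \mathbf P=\begin{pmatrix}P^N&(p^N)'\\ p^N&N\Sigma^N\end{pmatrix},\qquad L_k=\begin{pmatrix}\ell^N\\ \lambda^N\end{pmatrix}.$$
By the induction hypothesis, $b^N$ and $\Lambda^N$ converge to
$$b_k=\begin{pmatrix}\alpha\\ \tilde HL_{k-1}^c\end{pmatrix},\qquad \Lambda_k=\begin{pmatrix}A+\alpha&-\kappa e_1'\\ (H+\tilde H)L_{k-1}^c&F_{k-1}^c\end{pmatrix}.\tag{B.1}$$
From (2.1),
$$\ell^N=(H+\delta\tilde H)P^N+\delta\tilde He_1'p^N,\qquad \lambda^N=(H+\delta\tilde H)p^N+\tilde H\Sigma^Ne_1.$$
With the superscripts $N$ omitted, (2.2) reads
$$\begin{aligned}\dot P&=2(A+\delta\alpha)P+2\delta\alpha e_1'p+\sigma^2-\ell^2,\\ \dot p&=\Lambda p+(A+\delta\alpha)p+Pb+\alpha\Sigma e_1-\ell\lambda,\\ \dot\Sigma&=\Lambda\Sigma+\Sigma\Lambda'+\rho\operatorname{diag}(\sigma^2,L_{k-1}L_{k-1}')+\delta(bp'+pb'-\lambda\lambda').\end{aligned}$$
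The coefficients of this polynomial system converge in $L^\infty$. The limiting system consists of the equation for $P$ from Section 2 and two linear equations with zero initial values:
$$\begin{aligned}\dot\Sigma_k&=\Lambda_k\Sigma_k+\Sigma_k\Lambda_k'+\operatorname{diag}\big(\sigma^2,L_{k-1}^c(L_{k-1}^c)'\big),\\ \dot p_k&=\big(\Lambda_k+(A-\ell H)I\big)p_k+Pb_k+(\alpha-\ell\tilde H)\Sigma_ke_1.\end{aligned}\tag{B.2}$$
It is solvable on $[0,T]$. By continuous dependence, $L_k$ converges to
$$L_k^c=\begin{pmatrix}\ell\\ \lambda_k\end{pmatrix},\qquad \lambda_k=Hp_k+\tilde H\Sigma_ke_1.\tag{B.3}$$
In particular, $\Delta_kL_k\to\ell e_1$.

*The control gain.* The induction hypothesis gives
$$\Delta_k\mathbf A_k\Delta_k^{-1}\to\mathbf A_k^o=\begin{pmatrix}A&\alpha&0\\ 0&A+\alpha&BU_{k-1}^o\\ 0&(H+\tilde H)\ell e_1&F_{k-1}^o\end{pmatrix}.$$
Also $\mathbf H\Delta_k^{-1}\to(H,\tilde H,0)$, $\ \mathbf D\Delta_k^{-1}\to(1,-1,0)$ and $\Delta_ke_1=e_1$. Hence $\Delta_k^{-1}\boldsymbol\pi\Delta_k^{-1}$ converges to the solution $\boldsymbol\pi_k^o$ of (2.3) with $\mathbf A_k^o$ and $(1,-1,0)$ in place of $\mathbf A_k$ and $\mathbf D$. So
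$$U_k\Delta_k^{-1}\to U_k^o=-R^{-1}Be_1'\boldsymbol\pi_k^o.$$
The first column of $\mathbf A_k^o$ is $Ae_1$, so the $(1,1)$ entry of $\boldsymbol\pi_k^o$ is $\pi$. Therefore $U_k\to U_0e_1'$.

*The drift.* Substituting these limits in (2.1), in each of the two coordinate systems, gives
$$F_k^c=\begin{pmatrix}F_0&0\\ b_k-H\lambda_k&\Lambda_k\end{pmatrix},\qquad F_k^o=\mathbf A_k^o+Be_1U_k^o-\ell e_1(H,\tilde H,0).\tag{B.4}$$
This completes the induction. □

### Appendix C. Proof of Proposition 4.2

At $\theta^*$ we have $\pi\equiv\kappa\equiv2$ and $\ell=P$, where $\dot P=(3-P)(1+P)$. So $\ell(t)>0$ for $t>0$, and $\ell(t)\to3$ as $t\to\infty$.

*Step 1: observability.* The first row of $\mathbf A_k^o$ is $e_1'$, and $Q=0$. Hence $\boldsymbol\pi_k^o=2e_1e_1'$ and $U_k^o=-2e_1'$. By (B.4),
$$F_k^o=\begin{pmatrix}-1-\ell&-\ell&0\\ 0&1&-2e_1'\\ 0&2\ell e_1&F_{k-1}^o\end{pmatrix}.$$
This matrix is tridiagonal, and its superdiagonal entries are alternately $-\ell$ and $-2$. If the first coordinate of a solution of $\dot\xi=F_k^o\xi$ vanishes on $(\tau,T)$, then the other coordinates vanish one after another. Thus $\mathcal W_k^o$ is nonsingular.

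*Step 2: the limit $t\to\infty$.* Since $\kappa$ is constant, (B.1)–(B.4) define $(F_k^c,L_k^c)$ by forward equations alone. They therefore extend to real-analytic functions on $[0,\infty)$. The same formulas give
$$\Lambda_1=\begin{pmatrix}1&-2\\ 2\ell&-1-\ell\end{pmatrix},\qquad \Lambda_k=\begin{pmatrix}1&-2e_1'\\ 2L_{k-1}^c&F_{k-1}^c\end{pmatrix}=\begin{pmatrix}\Lambda_1&0\\ *&\Lambda_{k-1}\end{pmatrix}\quad(k\ge2).\tag{C.1}$$
Let a bar denote a limit as $t\to\infty$. The matrix $\bar\Lambda_1$ has characteristic polynomial $\nu^2+3\nu+8$, so it is Hurwitz.

Suppose $(F_{k-1}^c,L_{k-1}^c)$ converges. By (C.1), $\Lambda_k$ converges to a Hurwitz matrix whose eigenvalues are those of $\bar\Lambda_1$. A linear equation whose matrix tends to a Hurwitz matrix and whose forcing converges has convergent solutions. This applies first to $\Sigma_k$ in (B.2), and then to $p_k$, because $A-\ell H\to-2$. By induction, $(F_k^c,L_k^c)$ converges to a pair $(\bar F_k,\bar L_k)$ for every $k$.

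By the triangular form in (C.1), the leading $2\times2$ block of $\Sigma_k$ and the first two entries of $p_k$ solve the same equations as $\Sigma_1$ and $p_1$. Hence the first three rows of $\bar F_k$ are $(\bar F_1,0)$, and the first three entries of $\bar L_k$ form $\bar L_1$.

*Step 3: $(\bar F_1,\bar L_1)$ is controllable.* The stationary equations are
$$\bar\Lambda_1\bar\Sigma_1+\bar\Sigma_1\bar\Lambda_1'+\operatorname{diag}(3,9)=0,\qquad (\bar\Lambda_1-2I)\bar p_1+(0,9)'-3\bar\Sigma_1e_1=0.$$
Their solutions are
$$\bar\Sigma_1=\frac1{16}\begin{pmatrix}36&30\\ 30&63\end{pmatrix},\qquad \bar p_1=-\frac1{16}\begin{pmatrix}42\\ 33\end{pmatrix}.$$
So $\bar L_1=\frac3{16}v$ with $v=(16,-2,-1)'$, and
$$E:=\bar F_1+\bar L_1e_1'=\begin{pmatrix}-1&0&0\\ 0&1&-2\\ 3&6&-4\end{pmatrix}.$$
We find $Ev=(-16,0,40)'$ and $E^2v=(16,-80,-208)'$, so that
$$\det(v,Ev,E^2v)=55296\ne0.$$
State feedback preserves controllability, so $(\bar F_1,\bar L_1)$ is controllable.

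*Step 4: every $(\bar F_k,\bar L_k)$ is controllable.* We use the Hautus test: a constant pair $(F,L)$ is controllable if and only if no complex left eigenvector of $F$ annihilates $L$. Let $k\ge2$, and assume that $(\bar F_{k-1},\bar L_{k-1})$ is controllable.

Let $w\bar\Lambda_k=\nu w$ with $w\ne0$. Then $\nu^2+3\nu+8=0$. The vector $(\nu+4,-2,0,\dots,0)$ lies in the same left eigenspace, and its first entry is nonzero. Subtracting a multiple of it from $w$ leaves a vector $(0,\tilde w)$ in that eigenspace. By (C.1),
$$\tilde w\bar L_{k-1}=0,\qquad \tilde w\bar F_{k-1}=\nu\tilde w.$$
The induction hypothesis forces $\tilde w=0$. Thus every left eigenvector of $\bar\Lambda_k$ is supported on the first two coordinates.

By (B.4), every left eigenvector of $\bar F_k$ is then supported on the first three coordinates. By Step 2, these coordinates form a left eigenvector of $\bar F_1$. By Step 3, it does not annihilate $\bar L_1$. So the full vector does not annihilate $\bar L_k$, and the induction is complete.

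*Step 5: return to $[0,\tau]$.* Suppose $\mathcal W_k^c$ is singular. Then some nonzero solution of $\dot w=-wF_k^c$ satisfies $wL_k^c=0$ on $(0,\tau)$. By analyticity, this holds on $(0,\infty)$.

Along a subsequence of integers $n\to\infty$, the functions $w(n+s)/|w(n)|$ converge uniformly for $s\in[0,1]$ to $\bar we^{-s\bar F_k}$, where $|\bar w|=1$. Hence $\bar we^{-s\bar F_k}\bar L_k=0$ on $[0,1]$. This contradicts Step 4. □
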